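# A SHORT PROOF OF BLACKWELL'S THEOREMS ON DISCRETE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A controller watches a system with finitely many states and each day selects one of finitely many actions. The state and the action determine that day's income and the distribution of the next state. Income is discounted by a factor $\beta<1$ per day. Howard [5] showed how to find a best policy for fixed $\beta$, and Blackwell [2] determined what happens as $\beta\to1$. His Theorem 4, in five parts, gives the expansion of the return, a rule for improving a policy, tests for optimality and near optimality, and a description of the nearly optimal stationary policies. His Theorem 5 says that one stationary policy is best for all $\beta$ near 1. We prove both theorems in full, with no restriction on the transition probabilities, together with the result for fixed $\beta$.

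Blackwell's proof quotes the limit theory of Markov matrices, constructs the deviation matrix by Abel summation, and runs two inductions. The later theory [7], [9], [10] goes further and is built on the same matrix. Cao and Zhang [3] avoid discounting, and so treat the gain and bias criteria rather than the discounted return itself. The proof below uses one telescoping sum and elementary properties of rational functions. It needs no prior result on Markov chains, no deviation matrix, no classification of states, no fixed point theorem and no induction.

The saving comes from proving Theorem 5 of [2] first and deducing the hard parts of Theorem 4 from it. To test a policy $f$, we take an optimal policy, replace those of its actions which do not tie with $f$ by the actions of $f$, and make a single comparison. I have not seen this argument elsewhere. The tools are known, and are credited where they appear.

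**2. Definitions and notation.** The states are $1,\dots,S$, and $A$ is the finite set of actions. Action $a$ in state $s$ earns $i(s,a)$, and the next state has the distribution $p(s,a)$, written as a row vector. Let $F$ be the set of maps from states to actions. For $f\in F$, the column vector $r(f)$ has coordinates $i(s,f(s))$, and the Markov matrix $Q(f)$ has rows $p(s,f(s))$.

As in [2], a *policy* is a sequence $\pi=(f_1,f_2,\dots)$ in $F$. Its return, for $0\le\beta<1$, is

$$V_\beta(\pi)=\sum_{n=0}^\infty\beta^nQ_n(\pi)\,r(f_{n+1}),\qquad Q_0(\pi)=I,\quad Q_n(\pi)=Q(f_1)\cdots Q(f_n).$$

We identify $f\in F$ with the *stationary* policy $(f,f,\dots)$, so that $V_\beta(f)=(I-\beta Q(f))^{-1}r(f)$.

Vectors are ordered coordinatewise, $w>w'$ means $w\ge w'$ and $w\ne w'$, and $\mathbf 1$ is the vector of ones. Let $U(\beta)$ be the coordinatewise supremum of $V_\beta(\pi)$ over all policies. A policy $\pi$ is *$\beta$-optimal* if $V_\beta(\pi)=U(\beta)$. It is *optimal* if this holds for all $\beta$ in some interval $(\beta_0,1)$, and *nearly optimal* if $U(\beta)-V_\beta(\pi)\to0$ as $\beta\to1$.

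The advantage of using $a$ once in state $s$, and following $f$ afterwards, is

$$D_\beta(s,a,f)=i(s,a)+\beta p(s,a)V_\beta(f)-V_\beta(f)_s .$$

It is zero for $a=f(s)$. For $g\in F$, let $d_\beta(g,f)$ be the vector with coordinates $D_\beta(s,g(s),f)$.

**3. Optimal policies for fixed $\beta$.** This section is standard. Lemma 1 is the comparison identity associated with Howard and Veinott; see [1, Section 3.2]. The sum $\sigma_\beta$ below is the objective in the usual linear programming formulation. Theorem 1 contains Theorem 3 of [2] and its corollary.

LEMMA 1. *For every policy $\pi=(f_1,f_2,\dots)$ and every $f\in F$,*

$$V_\beta(\pi)-V_\beta(f)=\sum_{n=0}^\infty\beta^nQ_n(\pi)\,d_\beta(f_{n+1},f).\tag{1}$$

PROOF. The $n$th term equals

$$\beta^nQ_n(\pi)r(f_{n+1})+\big[\beta^{n+1}Q_{n+1}(\pi)-\beta^nQ_n(\pi)\big]V_\beta(f).$$

The brackets telescope to $-I$. ∎

THEOREM 1. *Fix $\beta\in[0,1)$ and $f,g\in F$.*

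(a) *If $D_\beta(s,a,f)\le c$ for all $s,a$, then $U(\beta)\le V_\beta(f)+c(1-\beta)^{-1}\mathbf 1$. In particular, $f$ is $\beta$-optimal if no advantage is positive.*

(b) *If $d_\beta(g,f)>0$, then $V_\beta(g)>V_\beta(f)$. If $d_\beta(g,f)<0$, then $V_\beta(g)<V_\beta(f)$.*

(c) *If $f$ maximizes $\sigma_\beta(f)=\sum_sV_\beta(f)_s$ over $F$, then $f$ is $\beta$-optimal.*

PROOF. Parts (a) and (b) are read off from (1), since every $Q_n(\pi)$ is a Markov matrix and $Q_0(\pi)=I$. For (c), suppose that some $D_\beta(s,a,f)$ is positive. Changing the single value $f(s)$ to $a$ then increases $\sigma_\beta$, by (b). So no advantage is positive, and (a) applies. ∎

**4. Optimal policies for $\beta$ near 1.** We begin with Theorem 5 of [2]. The appeal to rational functions is Blackwell's, and their use as an ordered field is developed in [4], [6].

THEOREM 2. *Some stationary policy is optimal.*

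PROOF. By Cramer's rule, the finitely many functions $\beta\mapsto\sigma_\beta(f)$ are rational. The difference of any two is identically zero or has constant sign near 1. Hence one of them is largest throughout some interval $(\beta_0,1)$, and Theorem 1(c) applies. ∎

Rationality also supplies everything we need about Markov matrices. The device of expanding a bounded rational function and comparing coefficients is known; see, for instance, [8, Lemma 3]. Taking one more coefficient than is used there gives the normalization of $y$ as well.

LEMMA 2. *Let $Q$ be a Markov matrix. The averages $M_N=(I+Q+\dots+Q^{N-1})/N$ converge to a matrix $Q^*$, and $Q^*(I-Q)=0$. For each column vector $r$, the systems*

$$(I-Q)x=0,\qquad Q^*x=Q^*r,\tag{2}$$

$$(I-Q)y=r-x,\qquad Q^*y=0\tag{3}$$

*have unique solutions $x$ and $y$, and as $\beta\to1$,*

$$(I-\beta Q)^{-1}r=\frac{x}{1-\beta}+y+O(1-\beta).$$

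PROOF. Put $t=1-\beta$ and $W=(I-\beta Q)^{-1}r=\sum\beta^nQ^nr$. The coordinates of $tW$ are rational in $t$ and bounded by $\max_s|r_s|$ for $0<t\le1$. So they have no pole at $t=0$, and there are vectors $x,y,z$ with

$$W=x/t+y+tz+O(t^2).$$

Comparing the coefficients of $t^{-1}$, $1$ and $t$ in $(I-Q)W+tQW=r$ gives $(I-Q)x=0$, $(I-Q)y+Qx=r$ and $(I-Q)z+Qy=0$. Equivalently,

$$Qx=x,\qquad r=x+(I-Q)y,\qquad y=(I-Q)(y-z).\tag{4}$$

Now $M_N(I-Q)=(I-Q^N)/N\to0$, so the first two equations give $M_Nr\to x$. Since $r$ was arbitrary, $M_N$ has a limit $Q^*$, and $Q^*(I-Q)=0$. Multiplying the last two equations of (4) by $Q^*$ completes (2) and (3).

Finally, the difference $w$ of two solutions of either system satisfies $Qw=w$ and $Q^*w=0$. Thus $w=M_Nw\to Q^*w=0$. ∎

Write $Q^*(f)$, $x(f)$, $y(f)$ for the quantities which Lemma 2 attaches to $Q(f)$ and $r(f)$. Put

$$u(s,a,f)=p(s,a)x(f)-x(f)_s,$$

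$$v(s,a,f)=i(s,a)+p(s,a)y(f)-x(f)_s-y(f)_s.$$

Let $G(s,f)$ be the set of actions with $u>0$, or with $u=0$ and $v>0$. Let $E(s,f)$ be the set of actions with $u=v=0$. These sets depend on $f$ only through $x(f)$ and $y(f)$, and $f(s)\in E(s,f)$ by (2) and (3).

The main result is Theorem 4 of [2], with a rate for the remainder in (a).

THEOREM 3. *Let $f\in F$.*

(a) *$V_\beta(f)=x(f)/(1-\beta)+y(f)+O(1-\beta)$, where $x(f)$ and $y(f)$ are the unique solutions of (2) and (3) for $Q=Q(f)$, $r=r(f)$.*

(b) *Suppose that $g(s)\in G(s,f)$ for at least one $s$, and that $g(s)=f(s)$ in every state where $g(s)\notin G(s,f)$. Then $V_\beta(g)>V_\beta(f)$ for all $\beta$ near 1.*

(c) *If $G(s,f)=\emptyset$ and $E(s,f)=\{f(s)\}$ for all $s$, then $f$ is optimal.*

(d) *Suppose that $G(s,f)=\emptyset$ for all $s$, and that $Q^*(h)Q^*(f)=Q^*(h)$ for every $h\in F$ with $h(s)\in E(s,f)$ for all $s$. Then $f$ is nearly optimal.*

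(e) *Suppose that $G(s,f)=\emptyset$ for all $s$. Then $x(f)\ge x(g)$ for all $g\in F$. The set $F^*=\{g\in F:x(g)=x(f)\}$ contains an $f^*$ with $y(f^*)\ge y(g)$ for all $g\in F^*$. A stationary policy $g$ is nearly optimal if and only if $x(g)=x(f^*)$ and $y(g)=y(f^*)$.*

PROOF. Part (a) is Lemma 2. Substituting it in the definition of $D_\beta$ gives

$$D_\beta(s,a,f)=\frac{\beta}{1-\beta}\,u(s,a,f)+v(s,a,f)+O(1-\beta).$$

There are finitely many triples $(s,a,f)$. So there is a constant $C\ge0$ such that, for all $\beta$ near 1 and all triples,

$$\begin{aligned}D_\beta(s,a,f)&>0&&\text{if }a\in G(s,f),\\ |D_\beta(s,a,f)|&\le C(1-\beta)&&\text{if }a\in E(s,f),\\ D_\beta(s,a,f)&<0&&\text{otherwise.}\end{aligned}\tag{5}$$

Under the hypothesis of (b), this gives $d_\beta(g,f)>0$, and Theorem 1(b) proves (b).

For the rest, fix an optimal $f^*\in F$ by Theorem 2. We prove (c) and (d) together. Define

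$$h(s)=\begin{cases}f^*(s)&\text{if }f^*(s)\in E(s,f),\\ f(s)&\text{otherwise,}\end{cases}$$

so that $h(s)\in E(s,f)$ for all $s$. We claim that

$$x(h)=x(f),\qquad y(h)=y(f).\tag{6}$$

In case (c) this is clear, as $h=f$. In case (d), write $x=x(f)$ and $y=y(f)$. The definition of $E$ gives

$$(I-Q(h))x=0,\qquad (I-Q(h))y=r(h)-x.$$

Multiplying the second equation by $Q^*(h)$ gives $Q^*(h)x=Q^*(h)r(h)$, and the hypothesis gives $Q^*(h)y=Q^*(h)Q^*(f)y=0$. Thus $x,y$ solve (2) and (3) for $h$, which proves (6). (This verification is Lemma 2 of [2].)

By (6), $G(s,h)=\emptyset$ and $E(s,h)=E(s,f)$. Wherever $f^*(s)\ne h(s)$, the action $f^*(s)$ therefore lies outside both sets, and $D_\beta(s,f^*(s),h)<0$ for $\beta$ near 1 by (5). In the other states this advantage is zero. If $f^*\neq h$, Theorem 1(b) would give $V_\beta(f^*)<V_\beta(h)$ for $\beta$ near 1, contrary to optimality. Hence $f^*=h$. In case (c), this says that $f$ is optimal. In case (d), (a) and (6) give $U(\beta)-V_\beta(f)=O(1-\beta)$.

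For (e), part (a) gives, for every $g\in F$ and $\beta$ near 1,

$$0\le U(\beta)-V_\beta(g)=\frac{x(f^*)-x(g)}{1-\beta}+y(f^*)-y(g)+O(1-\beta).\tag{7}$$

Hence $x(f^*)\ge x(g)$, and $y(f^*)\ge y(g)$ whenever $x(g)=x(f^*)$. Also, $g$ is nearly optimal exactly when both differences vanish. It remains to show that $x(f)=x(f^*)$. Since every $G(s,f)$ is empty, (5) bounds all advantages over $f$ from above by $C(1-\beta)$. Theorem 1(a) then gives $U(\beta)-V_\beta(f)\le C\mathbf 1$. So (7) stays bounded for $g=f$, which forces $x(f)=x(f^*)$. ∎

The comparison of $f^*$ with $h$ replaces Blackwell's induction along a sequence of improvements, and the bound $C\mathbf 1$ replaces his induction on the horizon. The comparison also shows that, under the hypotheses of (d), every optimal stationary policy takes all its actions from the sets $E(s,f)$. The following example shows that emptiness of the sets $G(s,f)$ alone does not ensure this.

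EXAMPLE. *All $G(s,f)$ are empty, but an optimal policy uses an action outside $E(s,f)$.* Take three states and the actions "stay" and "move". In states 1 and 3, staying earns 0 and leaves the state unchanged. Moving from 1 earns 4 and leads to 2, and moving from 3 earns $-1$ and leads to 1. In state 2, both actions earn $-4$ and lead to 1.

Let $f$ always stay. Then $x(f)=0$, $y(f)=(0,-4,0)^{\mathsf T}$, and every $G(s,f)$ is empty. Moving belongs to $E(1,f)$ but not to $E(3,f)$. The policy $f^*$ which always moves has return $(4,-4,3\beta-1)^{\mathsf T}/(1+\beta)$, and is $\beta$-optimal for $\beta\ge1/3$ by Theorem 1(a). The policy $h$ of the proof moves in state 1 and stays in state 3. Here $y(h)=(2,-2,0)^{\mathsf T}\ne y(f)$, so the argument stops at (6), the one step that uses the hypothesis on $Q^*$.
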